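# A Short Proof of the Borgwardt–Joas Cycling Classification for the Shadow Vertex Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Borgwardt and Joas divided degenerate linear programs in $\mathbf R^n$ with right side 1, subject to a linear independence assumption, into classes $D(p,\cdot,k)$. They showed that the shadow vertex algorithm with arbitrary tie-breaking is cycle-free for $k\ge n-2$, and they gave cycling examples for $1\le k\le n-3$. We prove both parts by shorter arguments. Finiteness follows by carrying one linear relation around a supposed cycle. The examples rest on a table of three lines and are obtained for every $p\ge n+3$.

## Introduction

The linear programs studied here are

$$\begin{aligned}&\max\ v^Tx\\ &\text{s.t.}\quad a_j^Tx\le 1\quad (j=1,\dots,m),\end{aligned}$$

with $x\in\mathbf R^n$ and $m\ge n$. The shadow vertex algorithm uses a second objective $u$ and follows the optima of $u+\mu v$ as $\mu$ grows. It goes back to Gass and Saaty [6] and underlies Borgwardt's average-case analysis [4].

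Under degeneracy the algorithm has to break ties, and it may then cycle. Klee and Kleinschmidt [9] discuss an example from [11] in which this happens. Borgwardt and Joas [5] asked how much degeneracy a cycle requires. Their measure is the least number $k$ of restriction vectors, active at a common vertex, whose convex hull meets the cone generated by $u$ and $v$. Under the independence assumption (2.1) below, their answer has two parts.

- For $1\le k\le n-3$ there are problems on which the algorithm can cycle (Theorem 1 below).
- For $k=n-2$ and $k=n-1$ it never cycles (Theorem 2 below, which comprises Theorem 2 and Lemma 4 of [5]).

The finiteness proof in [5] first shows that $n-2$ vectors would stay in the basis throughout a cycle. It then projects the tableau to a plane, orders the projected vectors by angle and distinguishes cases according to halfplanes. We keep the first step and replace the rest by one observation: modulo the staying vectors, each entering vector is a positive combination of its predecessor and $v$. Such a sequence cannot close up. The underlying fact, that a simplex cycle needs at least three nonbasic variables, is classical; see Marshall and Suurballe [10]. We know that paper only through later accounts, and we claim no priority for the fact itself.

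The examples in [5] use a halfplane criterion, six tableaus and a lifting from $\mathbf R^4$ to $\mathbf R^n$. We keep their pattern of six bases, but choose symmetric coordinates and work in $\mathbf R^n$ from the start. Cycles of length six go back to Beale [2], whose geometric approach is developed in [1]. The use of symmetry is borrowed from Hoffman [8] and from Hall and McKinnon [7]. A different question, how to leave a degenerate vertex along a given shadow edge in few well-chosen pivots, is treated by Black, Kafer and Sanità [3].

Parts 1 and 2 define the algorithm and the classes. Part 3 records two standard properties of pivot steps. Part 4 contains the examples and then the finiteness proof, which needs only Lemmas 1 and 3. No result of the cited papers is used in the proofs.

## 1. The Algorithm

### 1.1 Geometric Setting

Let $X$ be the feasible region. We write $CH$ for the convex hull and $CC$ for the set of nonnegative combinations. Restriction vectors $a_j$ with different indices count as different.

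The restriction vectors active at a vertex of $X$ are the **generators** of a **boundary polytope**, namely their convex hull. A **basis** is a set $B$ of $n$ linearly independent restriction vectors that are active at a common vertex $x_B$.

### 1.2 The Pivot Step

For a basis $B$ and a restriction vector $b$ write

$$v=\sum_{a\in B}\alpha_a\,a,\qquad u=\sum_{a\in B}\beta_a\,a,\qquad b=\sum_{a\in B}\gamma_{ab}\,a .$$

The algorithm starts at a basis with $u+\mu v\in CC(B)$ for some $\mu\ge0$, usually $\mu=0$. If all $\alpha_a\ge0$, it stops at an optimum. Otherwise the **leaving vector** is any $a\in B$ attaining

$$\mu(B):=\min\{-\beta_a/\alpha_a \mid a\in B,\ \alpha_a<0\}. \tag{1.1}$$

If $\gamma_{ab}\ge0$ for all $b$, the problem is unbounded and the algorithm stops. Otherwise the **entering vector** is any $b$ attaining

$$\max\{(1-b^Tx_B)/\gamma_{ab}\mid \gamma_{ab}<0\}, \tag{1.2}$$

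and $b$ replaces $a$. Ties in (1.1) and (1.2) are broken arbitrarily, as in the modified algorithm of [5].

A **cycle** is a nonempty sequence of consecutive steps of a run that returns to its first basis. There are finitely many bases, so a run without a cycle terminates.

## 2. The Degeneracy Classes

The classes of [5] are defined under the following assumption.

$$\text{Any } n-1 \text{ restriction vectors are linearly independent together with } u, \text{ and also together with } v. \tag{2.1}$$

**Definition:** *Consider the boundary polytopes that meet $CC(u,v)$. A problem satisfying (2.1) belongs to the class $D(p,\tau,k)$, where $1\le k\le n-1$, if*

- *$p$ is the largest number of generators of one of these polytopes;*
- *$\tau=d$ when one of them has $n$ linearly dependent generators, and $\tau=i$ otherwise;*
- *$k$ is the least size of a set of generators of one of them whose convex hull meets $CC(u,v)$.*

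This combines Definitions 1 and 2 of [5]. A dot in place of $\tau$ stands for either type.

## 3. Behaviour of the Algorithm Along a Cycle

Part (a) of the following lemma is a textbook fact. Part (b) corresponds to Lemma 11 of [5].

**Lemma 1:**

*(a) After a pivot step, the entering vector has a positive coefficient in the representation of $v$. Hence it does not leave in the next step.*

*(b) Let $F$ be the set of vectors common to all bases of a cycle. Then $u+\mu v\in CC(F)$ for some $\mu\ge0$.*

**Proof.** (a) If $b$ replaces $a$, the coefficient is $\alpha_a/\gamma_{ab}$, a quotient of two negative numbers.

(b) Suppose that $u+\mu v\in CC(B)$ for some $\mu\ge0$, as is true at the start. By (1.1), $\mu(B)$ is the largest such $\mu$, and the leaving vector has coefficient zero in $u+\mu(B)v$. This point therefore has the same nonnegative representation in the next basis $B'$. So the supposition passes to $B'$, and $\mu(B')\ge\mu(B)$ if the run continues.

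Along a cycle $\mu(B)$ is thus a constant $\mu\ge0$, and the representation of $u+\mu v$ never changes. Every vector with a positive coefficient in it belongs to $F$. $\square$

## 4. Cycling Examples and Cycle-Free Classes

Call the replacement of $a\in B$ by $b$ **admissible** if $\alpha_a<0$ and $\gamma_{ab}<0$. The new set is then linearly independent. If $r$ is orthogonal to $B\setminus\{a\}$, we have $r^Tv=\alpha_a\,r^Ta$ and $r^Tb=\gamma_{ab}\,r^Ta$. So the replacement is admissible whenever such an $r$ satisfies

$$r^Ta<0,\qquad r^Tb>0,\qquad r^Tv>0. \tag{4.1}$$

Let $n\ge3$, let $e_1,\dots,e_n$ be the unit vectors, let $\mathbf 1$ be their sum, and put $E:=\{e_4,\dots,e_n\}$. Define

$$f_1:=4e_1-2e_2-e_3,\quad f_2:=4e_2-2e_3-e_1,\quad f_3:=4e_3-2e_1-e_2,\quad v:=-\mathbf 1. \tag{4.2}$$

All $e_j$ and $f_j$ lie in the hyperplane $H:=\{y\mid \mathbf 1^Ty=1\}$.

**Lemma 2:** *With $E$ added to each triple, all replacements in*

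$$\begin{aligned}(e_1,e_2,e_3)\to{}&(e_1,f_1,e_2)\to(f_1,e_2,f_2)\to(e_2,f_2,e_3)\to(f_2,e_3,f_3)\\ \to{}&(e_3,f_3,e_1)\to(f_3,e_1,f_1)\to(e_1,f_1,e_2)\end{aligned} \tag{4.3}$$

*are admissible. They remain so when $f_1,f_2,f_3,v$ are moved slightly.*

**Proof.** The table verifies (4.1) for the first three replacements. The last $n-3$ coordinates of $r$ are zero.

| staying | $a$ | $b$ | $r$ | $r^Ta$ | $r^Tb$ | $r^Tv$ |
|---|---|---|---|---|---|---|
| $e_1,e_2$ | $e_3$ | $f_1$ | $(0,0,-1)$ | $-1$ | $1$ | $1$ |
| $f_1,e_2$ | $e_1$ | $f_2$ | $(-1,0,-4)$ | $-1$ | $9$ | $5$ |
| $e_2,f_2$ | $f_1$ | $e_3$ | $(-2,0,1)$ | $-9$ | $1$ | $1$ |

The coordinate shift $e_1\mapsto e_2\mapsto e_3\mapsto e_1$ fixes $v$ and $E$ and maps $f_1\mapsto f_2\mapsto f_3\mapsto f_1$. Applied once and twice to the last two lines, it gives the other four replacements. Linear independence and the strict inequalities $\alpha_a<0$, $\gamma_{ab}<0$ survive small changes of the data. $\square$

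**Theorem 1:** *Let $1\le k\le n-3$, $p\ge n+3$ and $\tau\in\{i,d\}$. There is a problem of class $D(p,\tau,k)$, satisfying (2.1), on which the algorithm can run into a cycle from a basis that is optimal for $u$.*

**Proof.** *The cycle.* Take $p$ restriction vectors in $H$, among them $e_1,\dots,e_n,f_1,f_2,f_3$. Here $f_1,f_2,f_3,v$ may be any vectors so close to (4.2) that Lemma 2 applies and $v$ has negative coordinates. Put

$$w:=\tfrac1k(e_4+\dots+e_{k+3}),\qquad u:=w-\epsilon v,\qquad \epsilon>0 .$$

Since $u$ has positive coordinates, the basis $\{e_1,\dots,e_n\}$ is optimal for $u$. All restrictions are active at $\mathbf 1$, which is therefore the only vertex of $X$. So (1.2) permits every $b$ with $\gamma_{ab}<0$.

In each basis of (4.3), the coefficients $\beta_a+\epsilon\alpha_a$ of $w$ are nonnegative and vanish outside $E$. For $\alpha_a<0$ this means $-\beta_a/\alpha_a\ge\epsilon$, with equality if $a\notin E$. So (1.1) permits every $a\notin E$ with $\alpha_a<0$. By Lemma 2, (4.3) is a run of the algorithm.

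*The class.* It remains to put the data in general position. Start with the list $e_1,\dots,e_n,w$. Append $f_1,f_2,f_3$, the other restriction vectors and $v$, one at a time. Choose each outside all subspaces spanned by at most $n-1$ earlier members. For $\tau=d$ make one exception: keep $f_1$ in $L:=span(e_1,\dots,e_{n-1})$, and let it avoid only the subspaces different from $L$. These choices are possible, because each excludes finitely many proper affine subspaces of $H$, $H\cap L$ or $\mathbf R^n$.

Looking at the last member that occurs in a linear relation, we find:

$$\text{A linear relation among at most } n-1 \text{ members of the list involves only } e_1,\dots,e_n,w. \tag{4.4}$$

For $\tau=i$ the same reasoning shows that any $n$ restriction vectors are independent. For $\tau=d$ the vectors $e_1,\dots,e_{n-1},f_1$ are dependent. So the only boundary polytope has $p$ generators and type $\tau$.

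Any $n-1$ restriction vectors are independent by (4.4). Their span misses $v$, and hence contains $w-\epsilon v$ for at most one $\epsilon$. Avoiding finitely many values of $\epsilon$ gives (2.1).

Finally, $w\in CC(u,v)$ is a convex combination of $k$ generators. Suppose that some $y=\lambda w+\rho v$ is a convex combination of fewer than $k$ generators, with positive weights. This is a relation among at most $k+1\le n-2$ members of the list. By (4.4), $\rho=0$ and the generators used are unit vectors. But then $y=\lambda w\ne0$ has $k$ nonzero coordinates, a contradiction. $\square$

**Remark:** The examples of [5] have $p=n+3$, $n+5$ or $n+9$, so Theorem 1 covers their classes. The classes with $k\le n-3$ and $p\le n+2$ are not settled there, and we make no claim about them.

Three positions of the basis change in (4.3). We now show that two never suffice.

**Lemma 3:** *The set $F$ of vectors common to all bases of a cycle has at most $n-3$ elements.*

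**Proof.** Repeat the cycle to obtain bases $B_t$, $t\in\mathbf Z$, with period $s$. Let $b_t$ enter in the step $B_{t-1}\to B_t$. By Lemma 1(a), $b_{t-1}$ and $b_t$ are two distinct members of $B_t\setminus F$. If $|F|\ge n-2$, it follows that

$$B_t=F\cup\{b_{t-1},b_t\}\qquad\text{for all } t .$$

Represent $v$ in $B_t$. The coefficient of $b_t$ is positive by Lemma 1(a). That of $b_{t-1}$ is negative, because $b_{t-1}$ leaves next. Solving for $b_t$ gives

$$b_t\equiv\rho_t\,b_{t-1}+\eta_t\,v \pmod{span(F)},\qquad \rho_t,\eta_t>0 .$$

Substituting these relations into one another for $t=1,\dots,s$, we get

$$b_0=b_s\equiv\rho\, b_0+\eta\, v \pmod{span(F)},\qquad \eta>0 .$$

Hence $v\in span(F\cup\{b_0\})$. But $b_{-1}$ has a negative coefficient in the representation of $v$ in $B_0$, a contradiction. $\square$

**Theorem 2:** *Assume (2.1). On problems of the classes $D(p,\cdot,n-2)$ and $D(p,\cdot,n-1)$ the algorithm is cycle-free, for every $p$ and however ties are broken.*

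**Proof.** Suppose that a problem of class $D(p,\cdot,k)$ has a cycle. Lemma 1(b) gives $w=u+\mu v\in CC(F)$ with $\mu\ge0$.

We have $w\ne0$. Indeed, boundary polytopes miss the origin, so $CC(u,v)$ contains a nonzero point in the span of $k\le n-1$ restriction vectors. If $u=-\mu v$, this point would be a multiple of $v$, contrary to (2.1).

A positive multiple of $w$ therefore lies in $CH(F)\cap CC(u,v)$. As part of a basis, $F$ consists of generators of one boundary polytope. Hence $k\le|F|\le n-3$ by Lemma 3. $\square$

**Corollary:** *In $\mathbf R^3$ the algorithm is cycle-free provided that $u+\mu v\neq0$ for all $\mu\ge0$. This proviso holds in every degeneracy class.*

**Proof.** For a cycle, Lemma 3 gives $F=\emptyset$, and Lemma 1(b) then gives $u+\mu v=0$ for some $\mu\ge0$. The second assertion was shown in the proof of Theorem 2. $\square$

**Remark:** The proviso is implicit in [5], and it cannot be dropped. Take $n=3$, the six restriction vectors $e_j,f_j$ of (4.2), and $u=-v=\mathbf 1$. All ratios in (1.1) equal 1 and all slacks vanish, so (4.3) is a run of the algorithm.

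## Conclusion:

The threshold found by Borgwardt and Joas comes from two facts. The vectors that represent $u+\mu v$ stay in the basis during a cycle, and a cycle needs three further positions. Under (2.1) this excludes cycles for $k\ge n-2$. For $k\le n-3$ and $p\ge n+3$, the three positions can be filled with the pattern (4.3).
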